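\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}\newtheorem{thm}{Theorem}
\theoremstyle{plain}\newtheorem{lemma}{Lemma}
\theoremstyle{plain}\newtheorem{cor}{Corollary}
\theoremstyle{definition}\newtheorem{defn}{Definition}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Distributed Quantization with Noisy Chatting:\\
The Cost of Computing a Maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensors that ``chat'' over a side channel can convey their maximum to a fusion
center far more cheaply than isolated sensors, because a sensor that knows it
has been exceeded need not report. This gain was established for noiseless
chatting. We determine how much of it survives on point-to-point Gaussian links
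with unlimited bandwidth, no noiseless feedback, and a fixed price on mean
energy. The sources are $N$ independent uniform variables, coded at
blocklength~1. As the mean squared error tends to zero, noiseless serial
chatting has total cost at most $1+\ln N$ per nat of resolution. We show that
with noise, on every connected graph, the optimal cost is given by an explicit
function of the volumes of balls, up to factors that depend only on the price.
It has order $\sqrt N$ on a line, $N^{1/(d+1)}$ on a grid of fixed
dimension~$d$, and $\ln N$ on the complete graph. The lower bound allows
arbitrary encoders and any finite amount of interaction. On a line, we find the
distortion--cost trade-off up to absolute constants, for every price and every
distortion below $(16N)^{-8}$. On the complete graph, requiring the chatting to
be acyclic raises the order to $\ln^2 N$.
\end{abstract}

\begin{IEEEkeywords}
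distributed source coding, high-resolution quantization, noisy channels,
sensor networks
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

A basic design question for a sensor network is how much of its budget to spend
on communication among the sensors. Sun and Goyal~\cite{SunG} showed that a
small amount of such \emph{chatting} can be very valuable when the fusion center
wants a nonlinear function of the observations. In their main example, $N$
sensors pass a coarsely quantized running maximum down a chain. A sensor whose
observation lies below the received level is in a \emph{don't-care interval} and
does not describe its value. Under entropy coding, this improves the exponent at
which distortion decays with cost, an effect called \emph{rate amplification}.

The practical case for chatting in~\cite{SunG} is that links between sensors are
cheap, in part because they can be less reliable than links to the fusion
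center. The analysis, however, takes them to be noiseless. It is natural to
expect that a channel code would close this gap at little expense, since the
chatting messages are short. The difficulty is that a sensor that is wrongly
silenced causes an error that does not shrink with the quantizer cells. To reach
distortion $D$, the chat must therefore support an error probability comparable
to $D$. Protecting every link to this degree has a cost linear in $N$, just as
having every sensor report does. A better protocol can use the absence of a
signal as a free message and spend energy only on unusual events, so it is not
evident how large the true loss is.

This paper determines the loss, up to constant factors, for every network
geometry. Let $\kappa$ be the least total cost per nat of resolution as
$D\to0$, so that $D$ decays like $e^{-2C/\kappa}$ at cost $C$. Uniform
quantization without chatting costs $N$ per nat. Table~\ref{tab:summary} lists
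the consequences of our results for the maximum of independent uniform sources
at blocklength~1. The Gaussian links in the table have the same capacity per
unit cost as the noiseless ones.

\begin{table}[h]
\centering
\caption{Cost $\kappa$ per nat of resolution, for a fixed price of chatting and
fixed $d$}
\label{tab:summary}
\begin{tabular}{llcc}
\hline
Geometry & Protocols & Noiseless links & Gaussian links\\
\hline
Line & serial & $\le 1+\ln N$ & $\Theta(\sqrt N)$\\
Line & all & $\le 1$ & $\Theta(\sqrt N)$\\
$d$-dimensional grid & all & $\le 1$ & $\Theta(N^{1/(d+1)})$\\
Complete graph & acyclic & $\le 1+\ln N$ & $\Theta(\ln^2 N)$\\
Complete graph & all & $\le 1$ & $\Theta(\ln N)$\\
\hline
\end{tabular}
\end{table}

The main contribution is a lower bound that places no restriction on the
quantizers, the modulation, or the number of rounds. We splice together pieces of
independent runs of a protocol to form a run in which the sensors wrongly
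believe that someone else holds a large value. The relative entropy of the
spliced run is controlled by the energy spent along the seams, and a multiscale
labeling of the graph makes this energy small. A threshold protocol matches the
bound on every connected graph.

Section~\ref{sec:prelim} reviews related work and sets up the model.
Section~\ref{sec:perf} treats general graphs. Section~\ref{sec:line} returns to
the serial network of~\cite{SunG} and finds the dependence on price and
resolution. Section~\ref{sec:acyclic} examines the requirement that chatting be
acyclic.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Previous Work}

Distributed functional scalar quantization, don't-care intervals, rate
amplification, and one-bit chatting are due to Misra, Goyal, and
Varshney~\cite{MisraGV}. Sun and Goyal~\cite{SunG} extended the theory to acyclic
chatting graphs with heterogeneous link costs and introduced the serial maximum
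network. Cooperation between encoders at large blocklength is studied
in~\cite{KaspiB,SefidgaranT}, and interactive quantization for the maximum
in~\cite{BoyleRWW}. In these works the cooperation links are noiseless.

Computing discrete functions in noisy broadcast networks has a separate
literature, including~\cite{Gallager,YingSD}. The use of silence to save energy
is studied in~\cite{DhulipalaFO}. The closest channel coding result is that of
Kim, Lapidoth, and Weissman~\cite{KimLW}: when one bit is sent over a Gaussian
channel with noisy feedback, the error exponent remains finite even if only the
mean energies are constrained. Our lower bound can be read as a network form of
this obstruction.

Several ideas in the proofs come from theoretical computer science. Splicing
runs is a standard device in communication complexity~\cite{BarYossefJKS} and in
lower bounds for locally checkable proofs~\cite{GoosS}. Metric methods were
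applied to communication on graphs in~\cite{ChattopadhyayRR}. Our labeling
combines distances to random sets, as in Bourgain~\cite{Bourgain}, with the
correlated rounding of Kleinberg and Tardos~\cite{KleinbergT}. The proofs below
do not rely on the results of these papers.

\subsection{Problem Model}

The sensors are the vertices of a connected graph $G$ with vertex set
$\mathcal V$, where $|\mathcal V|=N\ge2$. We write $\dist$ for graph distance and
$B(v,r)=\{u:\dist(u,v)\le r\}$, and we use the convention
$\dist(v,\emptyset)=N$. Sensor~$n$ observes $X_n$. The sources are independent
and uniform on $[0,1]$, and the fusion center wants $g=\max_n X_n$.

A \emph{protocol} has a fixed finite schedule of ordered pairs $(i_\tau,j_\tau)$
of distinct sensors. At step $\tau$, Sensor~$i_\tau$ sends a real number
$S_\tau$, and Sensor~$j_\tau$ alone receives
\[
  V_\tau=S_\tau+Z_\tau ,
\]
where the $Z_\tau$ are standard Gaussian and independent of each other and of the
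sources. After the last step, Sensor~$n$ sends a discrete message $M_n$
noiselessly to the fusion center, which outputs $\hat g(M_1^N)$. Each signal and
message is an arbitrary measurable function of the sender's observation and of
what it has received so far. As in~\cite{SunG}, chatting concerns one source
realization at a time and is not seen by the fusion center. We do not require the
codebook identifiability assumed there.

Let $\En_{ij}$ be the mean of $\frac12\sum S_\tau^2$, summed over the steps from
$i$ to $j$. The \emph{cost} of the protocol is
\begin{equation}
  \label{eq:cost}
  C=\sum_{n}H(M_n)+\alpha\,\En,
  \qquad
  \En=\sum_{(i,j)}\dist(i,j)\,\En_{ij},
\end{equation}
with entropy in nats and $\alpha>0$. In these units, a link has capacity one nat
per unit energy~\cite{Verdu}. Thus $\alpha$ is the price of a chatting nat
between neighbors at the Shannon limit, and corresponds to $\alpha_c$
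in~\cite{SunG}. Sending zero is free, so bandwidth is unlimited. Our protocols
use only edges of $G$, so all results remain true if longer links are charged
more than in~\eqref{eq:cost}.

Let $C_G(D)$ be the infimum of the cost over protocols with
$\E[(g-\hat g)^2]\le D$. The \emph{resolution} is
\[
  b=\tfrac12\ln(1/D).
\]
A bound on $\kappa$ means a bound on both the lower and upper limits of the
optimal cost divided by $b$, as $D\to0$ with the network fixed. Our
nonasymptotic results assume
\begin{equation}
  \label{eq:highres}
  D\le(16N)^{-8},\qquad\text{equivalently}\qquad b\ge4\ln(16N).
\end{equation}

\subsection{Reports and Pulses}
\label{sec:prelim:tools}

All of our protocols use the same quantizer. Let $J=\lceil2e^b\rceil$, and call
$\lceil JX_n\rceil$ the \emph{index} of Sensor~$n$. A message is either blank or a
\emph{report} of an index. The fusion center outputs the largest report divided
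by $J$, or $0$ if there is none. If the largest report is the largest index, the
squared error is at most $D/4$, and in any case it is at most~$1$. It therefore
suffices that this event fail with probability at most $D/2$. A message that is
a report with probability $q$ satisfies
\begin{equation}
  \label{eq:reportcost}
  H(M_n)\le\min\{\ln2+q\ln J,\ q\ln(eJ/q)\}.
\end{equation}

To send one of the symbols $0,1,\ldots,L$, a sensor uses $L$ steps. Symbol~$0$ is
\emph{silence}, the zero vector. Symbol $k\ge1$ is a \emph{pulse} of energy $a$,
namely $\sqrt{2a}$ times the $k$th unit vector. These signals have squared
distances at least $2a$, so minimum-distance decoding errs with probability at
most
\begin{equation}
  \label{eq:pulse}
  Le^{-a/4}.
\end{equation}

\subsection{Noiseless Chatting}

For comparison, suppose the links are noiseless and cost $\alpha$ per nat. In the
serial scheme of~\cite{SunG}, the running maximum is uniformly quantized with $K$
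levels, and a sensor reports unless its own level is lower than the one it
receives. The cost of the chat does not depend on $D$, and the probability that
Sensor~$n$ reports tends to $1/n$ as $K\to\infty$. By~\eqref{eq:reportcost},
$\kappa\le\sum_n1/n\le1+\ln N$.

With two-way links on any connected graph, all sensors can learn the highest
level, and only those at that level need report. Their mean number tends to $1$
as $K\to\infty$, so $\kappa\le1$. Neither bound depends on $\alpha$.

\section{Performance and Design of Noisy Chatting Networks}
\label{sec:perf}

Given a \emph{level} $t\ge0$, call Sensor~$n$ \emph{high} if $X_n>e^{-t}$ and
\emph{low} otherwise. Let $A$ be the set of high sensors. It contains each sensor
independently with probability $1-e^{-t}$.

\begin{defn}
The \emph{witness cost} of $G$ is
\begin{equation}
  \label{eq:phi}
  \Phi(G)=\min_{v\in\mathcal V}\ \min_{t\ge0}
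  \left\{Nt+\sum_{r=0}^{N-1}e^{-t|B(v,r)|}\right\}.
\end{equation}
\end{defn}

The first term bounds the mean number of high sensors. The second equals
$\E[\dist(v,A)]$, the mean distance from $v$ to a sensor that can attest that the
threshold has been exceeded. Taking $t=0$ shows that $\Phi(G)\le N$.

\begin{thm}
\label{thm:main}
Let $G$ be a connected graph on $N\ge2$ sensors and let $\alpha>0$. For every $D$
satisfying~\eqref{eq:highres},
\begin{equation}
  \label{eq:mainlower}
  C_G(D)\ge\frac{\min\{1,\alpha\}}{7000}\;b\,\min\{b,\Phi(G)\}.
\end{equation}
Conversely,
\begin{equation}
  \label{eq:mainupper}
  \limsup_{D\to0}\frac{C_G(D)}{b}\le(1+8\alpha)\,\Phi(G).
\end{equation}
Hence $\kappa=\Theta(\Phi(G))$, with constants that depend only on $\alpha$.
\end{thm}

\begin{cor}
\label{cor:examples}
Fix $\alpha>0$ and $d\ge1$. On the grid $\{1,\ldots,k\}^d$ with $N=k^d$ sensors,
$\kappa=\Theta(N^{1/(d+1)})$. On any family of graphs with diameter $O(\ln N)$,
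$\kappa=\Theta(\ln N)$.
\end{cor}
\begin{IEEEproof}
See Appendix~\ref{app:phi}.
\end{IEEEproof}

The rest of this section proves Theorem~\ref{thm:main}.

\subsection{Splicing Runs of a Protocol}

Fix a protocol with finite cost and distortion at most $D$, and a level $t>0$.
For $F\subseteq\mathcal V$, let $w_{ij}(F)$ be the conditional mean energy sent
from $i$ to $j$ given $A=F$. Thus $\E[w_{ij}(A)]=\En_{ij}$.

The next definition assigns each sensor to one of several runs and specifies the
high set of each run.

\begin{defn}
A \emph{patchwork} with nonempty \emph{target} $T\subseteq\mathcal V$ consists of
a random label $\lambda(i)$ for each sensor, taken from a countable set, and a
random set $A_\lambda\subseteq\mathcal V$ for each label, such that:
\begin{enumerate}
\item The sensors in $T$, and no others, have the label $*$. The set $A_*$ has the
law of $A$ given $A\cap T\ne\emptyset$, and is independent of the labels and the
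other sets.
\item Every $i\notin T$ satisfies $i\notin A_{\lambda(i)}$.
\end{enumerate}
Its \emph{seam energy} is
\[
  \Delta=\sum_{(i,j)}\E\Big[\one\{\lambda(i)\ne\lambda(j)\}
  \big(w_{ij}(A_{\lambda(i)})+w_{ij}(A_{\lambda(j)})\big)\Big].
\]
\end{defn}

When the seam energy is small, the target cannot rule out that it contains the
only high sensors, and it must describe its own maximum.

\begin{lemma}
\label{lem:splice}
Assume~\eqref{eq:highres} and $1\le Nt\le b/8$. If some patchwork with target $T$
has $\Delta\le b/16$, then
\[
  I(X_T;M_T)\ge pb/8,\qquad\text{where } p=1-e^{-t|T|}.
\]
\end{lemma}
\begin{IEEEproof}
Since $t\ge1/N$, we have $p\ge|T|/(2N)$. We will twice use the following
consequence of data processing: for any laws $P,Q$ and any event $\Omega$,
\begin{equation}
  \label{eq:event}
  Q(\Omega)\ln\frac1{P(\Omega)}\le\KL(Q\|P)+\ln2 .
\end{equation}

\emph{The spliced run.} The \emph{record} of a run consists of the sources and all
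channel outputs. It determines all signals, all messages, and $\hat g$. Let $P$ be
its law.

Given the patchwork, run an independent copy of the entire network for each label
in use. In copy $\lambda$, the sources are conditioned to have high set
$A_\lambda$, and the noise is fresh. With superscripts denoting copies, define a
spliced record by
\[
  \tilde X_i=X_i^{\lambda(i)},\qquad \tilde V_\tau=V_\tau^{\lambda(j_\tau)},
\]
and let $Q$ be its law. In this record, Sensor~$i$ sees exactly what it sees in
copy $\lambda(i)$. Its signals and its message, computed from the spliced record,
are therefore those of copy $\lambda(i)$.

\emph{Its relative entropy.} Given the patchwork, the sources $\tilde X_i$ with
$i\notin T$ are independent and uniform on $[0,e^{-t}]$, and independent of
copy~$*$. Hence $\tilde X_1^N$ has the law of $X_1^N$ given
$\emptyset\ne A\subseteq T$. This event has probability at least $pe^{-Nt}$, so
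the sources contribute at most $\ln(2N)+Nt$ to the chain rule for $\KL(Q\|P)$.

Consider step $\tau$, from $i$ to $j$. The conditional law that $P$ assigns to the
next output, evaluated at the spliced past, is
$\mathcal N(S_\tau^{\lambda(i)},1)$. Given the patchwork and the sources and
earlier outputs of all copies, $\tilde V_\tau$ has law
$\mathcal N(S_\tau^{\lambda(j)},1)$. Its law given only the spliced past is a
mixture of these. By convexity of relative entropy, the step contributes at most
\begin{equation}
  \label{eq:step}
  \tfrac12\E\Big[\big(S_\tau^{\lambda(j)}-S_\tau^{\lambda(i)}\big)^2\Big]
  \le\E\Big[\one\{\lambda(i)\ne\lambda(j)\}
  \big((S_\tau^{\lambda(i)})^2+(S_\tau^{\lambda(j)})^2\big)\Big].
\end{equation}
Conditioning on the patchwork shows that the right side sums over $\tau$ to
$2\Delta$. Therefore
\[
  \KL(Q\|P)+\ln2\le\ln(4N)+Nt+2\Delta\le\frac b4+\frac b8+\frac b8=\frac b2 .
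\]
By Markov's inequality, the event $|g-\hat g|>e^{-b/2}$ has $P$-probability at
most $e^{-b}$. By~\eqref{eq:event}, its $Q$-probability is at most $1/2$.

\emph{The information in the target's messages.} Let $Y=\max_{i\in T}X_i$. Under
$Q$ we have $g=Y$. The pair $(Y,M_T)$ comes from copy~$*$, so it has its true law
conditioned on $Y>e^{-t}$, and it is independent of the remaining messages. Thus
\[
  I(Y;M_T\mid Y>e^{-t})\ge I_Q(Y;\hat g).
\]
Under $Q$, the density of $Y$ is at most $|T|/p\le2N$. The event
$|Y-\hat g|\le e^{-b/2}$ therefore has probability at most $4Ne^{-b/2}$ under the
product of the marginals, and at least $1/2$ under the joint law.
By~\eqref{eq:event} and~\eqref{eq:highres},
\[
  I_Q(Y;\hat g)\ge\frac12\Big(\frac b2-\ln(4N)\Big)-\ln2
  =\frac b4-\frac12\ln(16N)\ge\frac b8 .
\]
Finally, $\one\{Y>e^{-t}\}$ is a function of $Y$, so
$I(X_T;M_T)\ge I(Y;M_T)\ge p\,I(Y;M_T\mid Y>e^{-t})$.
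\end{IEEEproof}

Because the sources are independent, disjoint targets $T_1,T_2,\ldots$ satisfy
\begin{equation}
  \label{eq:add}
  \sum_nH(M_n)\ge H(M_1^N)\ge\sum_kI(X_{T_k};M_1^N)\ge\sum_kI(X_{T_k};M_{T_k}).
\end{equation}
All of our lower bounds pass through~\eqref{eq:add}, so they hold even if the
messages are charged only their joint entropy. The choice $T=\mathcal V$ and
$t=1/N$ has no seams, and shows that under~\eqref{eq:highres},
\begin{equation}
  \label{eq:trivial}
  C\ge b/16 .
\end{equation}

The Gaussian law enters only in~\eqref{eq:step}. The lower bounds thus hold
unchanged for any memoryless channel $W$ with an input cost $c(s)$, in place of
$s^2/2$, such that $\KL(W_s\|W_{s'})\le2c(s)+2c(s')$. One example is the binary
symmetric channel with crossover probability $\epsilon\in(0,\frac12)$, $c(0)=0$,
and $c(1)=\frac12(1-2\epsilon)\ln\frac{1-\epsilon}{\epsilon}$.

\subsection{Lower Bound}

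A useful patchwork has to meet two demands. Neighbors should seldom have different
labels. In addition, the runs that meet at a seam should not be too atypical,
since a protocol may spend enormous energy on rare inputs. The next lemma controls
both effects together, for all energy functions at once.

\begin{lemma}
\label{lem:label}
Let $1\le\rho\le\Phi(G)/8$ and $t=\rho/N$. There are random labels $\lambda(i)$
and random sets $A_\lambda$, with $i\notin A_{\lambda(i)}$ for all $i$, such that
for all sensors $i,j$ and every nonnegative function $w$ on subsets of
$\mathcal V$,
\begin{align}
  \E[w(A_{\lambda(i)})]&\le\frac{2N}{\rho}\,\E[w(A)],\label{eq:labela}\\
  \E\big[\one\{\lambda(i)\ne\lambda(j)\}\,w(A_{\lambda(i)})\big]
  &\le\frac{18\dist(i,j)}{\rho}\,\E[w(A)].\label{eq:labelb}
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:label}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of~\eqref{eq:mainlower}]
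Let $\rho=\min\{b,\Phi(G)\}/8$. If $\rho<1$, the claim follows
from~\eqref{eq:trivial}. Otherwise put $t=\rho/N$, so that $1\le Nt\le b/8$, and
let $q=1-e^{-t}\ge\rho/(2N)$.

For each sensor $n$, form a patchwork with target $\{n\}$ by taking the labeling
of Lemma~\ref{lem:label} and giving $n$ the new label $*$, with an independent set
$A_*$. Then
\[
  \E[w_{ij}(A_*)]\le\En_{ij}/q\le(2N/\rho)\,\En_{ij}.
\]
Let $\En_n=\sum_j(\En_{nj}+\En_{jn})$. Applying~\eqref{eq:labelb} to the links
that avoid $n$ and~\eqref{eq:labela} to the others bounds the seam energy by
\[
  \Delta_n\le\frac{36}{\rho}\,\En+\frac{4N}{\rho}\,\En_n .
\]
Since $\sum_n\En_n\le2\En$, at least $N/2$ sensors have $\En_n\le4\En/N$, and
hence $\Delta_n\le52\En/\rho$.

If $\En>\rho b/832$, then $C\ge\alpha\rho b/832$. Otherwise
Lemma~\ref{lem:splice} applies to each of these sensors, and~\eqref{eq:add} gives
$C\ge(N/2)(qb/8)\ge\rho b/32$. Since $8\cdot832<7000$, either case
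implies~\eqref{eq:mainlower}.
\end{IEEEproof}

\subsection{Protocol Design}

The matching protocol uses weak signals to select one witness and strong signals
to carry its testimony. Errors in the weak signals affect only the cost.

\begin{IEEEproof}[Proof of~\eqref{eq:mainupper}]
Let $(v,t)$ attain~\eqref{eq:phi}, fix a shortest-path tree rooted at $v$, and fix
$\eta\in(0,1)$. The protocol has four phases.
\begin{enumerate}
\item The sensors gather the $N$-bit description of $A$ at $v$ and distribute it
back along the tree. Each bit is sent as silence or as a pulse of energy
$4\ln(2N^2/\eta)$. By~\eqref{eq:pulse}, every sensor learns $A$ with probability at
least $1-\eta$.
\item Proceeding from the leaves to the root, a sensor sends a pulse to its parent
if it has detected one from a child. It also sends one if it is itself high and,
according to its copy of $A$, is the high sensor nearest to $v$. Ties are broken by
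a fixed rule.
\item The root is \emph{alarmed} if it is low and has detected no pulse.
Proceeding from the root to the leaves, an alarmed sensor sends a pulse to each
child, and a child that detects a pulse is alarmed.
\item A sensor reports its index if it is high or alarmed.
\end{enumerate}
Phases 2 and 3 use pulses of energy $a=4\ln(4N/D)$. By~\eqref{eq:pulse}, they
contain no decoding error with probability at least $1-D/2$. On this event the
largest index is reported, whatever happened in Phase~1. Indeed, if $A$ is
nonempty, the sensor holding the maximum is high. If $A$ is empty, no sensor
originates a pulse in Phase~2, so every sensor is alarmed.

Now suppose that no phase has an error, which has probability at least
$1-\eta'$ with $\eta'=\eta+D/2$. If $A\ne\emptyset$, there are $\dist(v,A)$ strong
pulses and $|A|$ reports. If $A=\emptyset$, there are $N-1$ strong pulses and $N$
reports. By the convention $\dist(v,\emptyset)=N$, the overall mean number of
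strong pulses is at most $\Phi(G)+2N\eta'$, and the mean number of reports is at
most $\Phi(G)+N\eta'$.

The energy of Phase~1 does not depend on $D$, while $a/b\to8$ and
$(\ln J)/b\to1$. Apply the first bound in~\eqref{eq:reportcost}, let $D\to0$, and
then let $\eta\to0$.
\end{IEEEproof}

\section{Cost Allocation in the Serial Network}
\label{sec:line}

We now let $G$ be the path on $1,\ldots,N$. A protocol is \emph{serial} if every
transmission goes from some Sensor~$n$ to Sensor~$n+1$, as in~\cite{SunG}. Here
the dependence on the price and the resolution can also be determined.

\begin{thm}
\label{thm:line}
There are absolute constants $c_1,c_2>0$ such that, for the path on $N\ge2$
sensors, every $\alpha>0$, and every $D$ satisfying~\eqref{eq:highres},
\[
  c_1\le\frac{C_G(D)}{b\,\min\{N,\ b,\ 1+\sqrt{\alpha N}\}}\le c_2 .
\]
The upper bound is attained by a serial protocol.
\end{thm}

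The terms $N$ and $b$ are achieved without chatting. In this range of
distortions, noisy chatting therefore gives more than a constant-factor saving
exactly when $1+\sqrt{\alpha N}$ is much smaller than both. Two-way chatting and
long links improve on the serial architecture by at most a constant factor.

\subsection{Lower Bound}

\begin{IEEEproof}[Proof of the lower bound]
Let $\rho=\min\{N,b/8,\sqrt{\alpha N}\}$. If $\rho<4$, the minimum in the theorem
is at most $32$, and~\eqref{eq:trivial} suffices. Otherwise that minimum is at
most $8\rho$. Put $t=\rho/N$ and $m=\lfloor N/\rho\rfloor$, so that
$\frac12\le tm\le1$.

For an offset $u$, cut the path after every position congruent to $u$ modulo $m$.
Sensors $i$ and $j$ are separated for at most $\dist(i,j)$ of the $m$ offsets. We
may therefore fix an offset for which the links between different intervals have
total mean energy at most $\En/m$. Each interval has at most $m$ sensors, and at
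least $N/m-2\ge\rho/2$ of them have exactly $m$.

Take one of the latter as the target $T$, so that $p\ge1-e^{-1/2}>1/3$. Give every
other interval its own label, with an independent set distributed as $A$
conditioned to miss that interval. This condition has probability at least
$e^{-1}>1/3$. Thus the law of each set in the patchwork is at most three times the
law of $A$, and
\[
  \Delta\le6\En/m\le12\rho\,\En/N .
\]
If $\En>Nb/(192\rho)$, then $C\ge\alpha\En\ge\rho b/192$, because
$\alpha N\ge\rho^2$. Otherwise Lemma~\ref{lem:splice} applies to every interval of
size $m$, and~\eqref{eq:add} gives $C\ge(\rho/2)(b/24)=\rho b/48$.
\end{IEEEproof}

\subsection{Protocol Design}

\begin{IEEEproof}[Proof of the upper bound]
All implied constants are absolute. Note that $\ln N$ and $\ln J$ are $O(b)$. If
every sensor reports, the cost is $O(Nb)$.

Next, if $q=(2b+1)/N\le1$, let a sensor report only when $X_n>1-q$. No sensor does
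so with probability at most $e^{-Nq}\le D/2$. By~\eqref{eq:reportcost}, the cost is
$O(b^2)$. If $(2b+1)/N>1$, the first protocol already has cost $O(b^2)$.

Finally, let $q=(1+\sqrt{\alpha N})/N$, and again assume $q\le1$, since otherwise
the first protocol suffices. Each link carries one symbol from
$\{0,1,\ldots,J\}$, with pulse energy $a=4\ln(2NJ/D)=O(b)$. Sensor~1 acts as if it
had decoded the symbol~$1$. Sensor~$n$ follows these rules:
\begin{enumerate}
\item If $X_n>1-q$, it reports its index and sends silence.
\item Otherwise, if it decodes silence, it sends silence.
\item Otherwise, it sends the larger of the decoded symbol and its own index.
Sensor~$N$ reports this number instead of sending it.
\end{enumerate}
By~\eqref{eq:pulse}, no link errs with probability at least $1-D/2$. On this event,
the largest index is reported by its owner if the maximum exceeds $1-q$, and by
Sensor~$N$ otherwise. No larger number is reported.

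The link leaving Sensor~$n$ carries a pulse only if $X_1,\ldots,X_n\le1-q$ or some
link has erred. Hence
\[
  \En\le a\Big(\sum_{n\ge1}(1-q)^n+\frac{ND}{2}\Big)\le\frac{2a}{q}.
\]
Each Sensor~$n<N$ reports with probability $q\ge1/N$, and $H(M_N)\le\ln(J+1)$.
By~\eqref{eq:reportcost}, the total cost is
\[
  O\big(b\,(1+Nq+\alpha/q)\big)=O\big(b\,(1+\sqrt{\alpha N})\big).
\]
\end{IEEEproof}

The resulting allocation is very uneven. The first $1/q$ links, roughly, are
strongly protected, and the rest of the chain is usually silent. Raising the
threshold removes reports but lengthens the protected stretch. The square root
comes from balancing these two costs.

\section{Conditions on the Chatting Graph}
\label{sec:acyclic}

Call a protocol \emph{acyclic} if the sensors can be numbered so that every
transmission goes from a lower to a higher number. This is Condition~C1
of~\cite{SunG}. By Theorem~\ref{thm:line}, it costs only a constant factor on a
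line. On the complete graph, where $\kappa=\Theta(\ln N)$, it costs an unbounded
factor.

\begin{thm}
\label{thm:acyclic}
Fix $\alpha>0$. On every connected graph with $N\ge2$ sensors, the optimum over
acyclic protocols satisfies $\kappa=\Omega(\ln^2N)$. On the complete graph, it
satisfies $\kappa=\Theta(\ln^2N)$. The constants depend only on $\alpha$.
\end{thm}
\begin{IEEEproof}
For the lower bound, \eqref{eq:trivial} lets us assume $N\ge8$. Take $b\ge8N$,
which implies~\eqref{eq:highres}, and number the sensors in the order of the
protocol. For $8\le n\le N$, use the level $t=(\ln n)/(2n)$ and put
$q_n=1-e^{-t}$. Then $1\le Nt\le b/8$ and $t/2\le q_n\le t$.

Form a patchwork with target $\{n\}$ in which all other sensors share one label,
whose set is empty. The seams are the links into and out of $n$. Their signals
depend only on $X_1^n$ and the noise, so for such a link,
\[
  w_{ij}(\emptyset)\le e^{tn}\En_{ij}=\sqrt n\,\En_{ij}\le\En_{ij}/q_n .
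\]
Also $\E[w_{ij}(A_*)]\le\En_{ij}/q_n$. Hence $\Delta\le2\En_n/q_n$, with $\En_n$ as
in Section~\ref{sec:perf}. Either $\En_n>q_nb/32$ or Lemma~\ref{lem:splice}
applies. In both cases,
\[
  I(X_n;M_n)+4\En_n\ge\frac{q_nb}{8}\ge\frac{b\ln n}{32n}.
\]
Summing and using~\eqref{eq:add} gives
\[
  \sum_nH(M_n)+8\En\ge\frac b{32}\sum_{n=8}^N\frac{\ln n}{n}=\Omega(b\ln^2N).
\]

For the upper bound, let group $k$ consist of the sensors $n\le N$ with
$2^k\le n<2^{k+1}$, and let $t_k=k2^{-k}$. Sensor~1 always reports. For each
$k\ge0$ with $2^{k+1}\le N$, do the following.
\begin{enumerate}
\item Every sensor of group $k$ that is high at level $t_k$ sends a pulse to
Sensor~$2^{k+1}$.
\item If Sensor~$2^{k+1}$ detects no pulse, it is alarmed, and it alarms each other
member of group $k+1$ by a pulse.
\item A member of group $k+1$ reports if it is alarmed or is high at level $t_k$.
\end{enumerate}
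The protocol is acyclic and sends at most $2N$ binary symbols. With pulse energy
$4\ln(4N/D)$, all are decoded correctly with probability at least $1-D/2$. In that
case, a sensor that does not report is exceeded by a member of the preceding
group, so the largest index is reported.

Without decoding errors, group $k+1$ is alarmed with probability $e^{-k}$. The mean
number of pulses and reports in stage $k$ is then at most
\[
  2^kt_k+2^{k+1}t_k+2\cdot2^{k+1}e^{-k}\le3k+4 .
\]
These numbers sum to $O(\ln^2N)$, and the effect of decoding errors on the mean
vanishes as $D\to0$. Each pulse costs $(8\alpha+o(1))b$, and the messages are
bounded by~\eqref{eq:reportcost}.
\end{IEEEproof}

\section{Conclusions}

For the maximum of independent uniform sources, rate amplification survives noise
on the chatting links, but its size is set by the geometry of the network. On the
serial network of~\cite{SunG}, at any fixed price, the cost per nat of resolution
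rises from at most logarithmic in $N$ to order $\sqrt N$. No choice of quantizers,
channel codes, or interaction removes this loss. The capacity per unit cost of a
chatting link therefore does not determine its value at blocklength~1.

We have not tried to optimize the constants, and the leading constant is open even
for the line. For general graphs, our upper bound concerns the limit $D\to0$.
Other computations, and channels on which several sensors overhear one
transmission, are natural next cases for the splicing method.

\appendices

\section{Multiscale Labeling of the Network}
\label{app:label}

We prove Lemma~\ref{lem:label}. Let $R_s=8^s\rho$. A \emph{scale} is an integer
$s\ge0$ with $R_s\le N$. For each scale, let
\[
  \mathcal V_s=\big\{v: e^{-t|B(v,R_s)|}\ge2^{-(s+1)}\big\}.
\]
These are the sensors whose ball of radius $R_s$ is missed by $A$ with probability
at least $2^{-(s+1)}$.

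\emph{Every sensor belongs to some $\mathcal V_s$.} Suppose $v$ belongs to none.
For an integer $r\le N-1$ in $[R_s,R_{s+1})$, we then have
$e^{-4t|B(v,r)|}\le16^{-(s+1)}$. There are at most $R_{s+1}$ such integers, and at
most $\rho+1$ integers in $[0,\rho)$. Using the level $4t$ in~\eqref{eq:phi} gives
\[
  \Phi(G)\le4\rho+(\rho+1)+\sum_{s\ge0}8^{s+1}\rho\,16^{-(s+1)}=6\rho+1\le7\rho ,
\]
which contradicts $\rho\le\Phi(G)/8$.

\emph{Construction.} Let $U$ be uniform on $[0,1]$. Give Sensor~$i$ the largest
scale $s(i)=s$ for which
\begin{equation}
  \label{eq:scale}
  \dist(i,\mathcal V_s)\le UR_s/2 .
\end{equation}
Such a scale exists by the preceding paragraph. For each scale $s$ and each
$k\ge1$, draw a \emph{trial} $(A_{s,k},U_{s,k})$, where $A_{s,k}$ has the law of
$A$ and $U_{s,k}$ is uniform on $[0,1]$. All of these variables and $U$ are
independent. Sensor~$i$ \emph{accepts} the trial if
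\[
  \dist(i,A_{s,k})>U_{s,k}R_s/2 .
\]
Its label is $\lambda(i)=(s(i),k)$, where $k$ is the first trial of scale $s(i)$
that it accepts. Acceptance implies $i\notin A_{\lambda(i)}$.

\emph{Proof of~\eqref{eq:labela}.} Condition on $U$ and let $s=s(i)$. Some
$v\in\mathcal V_s$ satisfies $B(i,R_s/2)\subseteq B(v,R_s)$, and $i$ accepts every
trial whose set misses this ball. Thus $i$ accepts each trial with probability at
least $2^{-(s+1)}$, and its label is almost surely defined. The first accepted
trial has the law of a single trial conditioned on acceptance, so
\begin{equation}
  \label{eq:density}
  \E[w(A_{\lambda(i)})\mid U]\le2^{s(i)+1}\,\E[w(A)].
\end{equation}
Every scale satisfies $2^{s+1}\le2\cdot8^s\le2N/\rho$, which
gives~\eqref{eq:labela}.

\emph{Proof of~\eqref{eq:labelb}.} Put $\delta_s=2\dist(i,j)/R_s$. The distances
from $i$ and $j$ to any fixed set differ by at most $\dist(i,j)$. A threshold
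uniform on $[0,R_s/2]$ therefore separates these two distances with probability at
most $\delta_s$.

First consider the event that $s(i)\ne s(j)$ and the larger of the two is $s$.
Exactly one of the sensors then satisfies~\eqref{eq:scale} at scale $s$. The event
depends only on $U$ and has probability at most $\delta_s$. By~\eqref{eq:density},
unequal scales contribute to the left side of~\eqref{eq:labelb} at most
\begin{equation}
  \label{eq:unequal}
  \sum_{s\ge0}\delta_s2^{s+1}\,\E[w(A)]=\frac{16\dist(i,j)}{3\rho}\,\E[w(A)].
\end{equation}

Next condition on a value of $U$ for which $s(i)=s(j)=s$. Consider the first trial
of scale $s$ accepted by at least one of the two sensors. Its law is at most
$2^{s+1}$ times that of an unconditioned trial. The labels differ precisely when
only one sensor accepts it. For an unconditioned trial with any given set, the
probability that exactly one sensor accepts is at most $\delta_s$.

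The case in which only $i$ accepts thus contributes at most
$2^{s+1}\delta_s\E[w(A)]$. The case in which only $j$ accepts has probability at
most $2^{s+1}\delta_s$. In that case, $i$ takes its set from the later trials, which
are independent of the earlier ones, so the conditional mean of $w$ is at most
$2^{s+1}\E[w(A)]$. Together the two cases contribute at most
\begin{equation}
  \label{eq:equal}
  \delta_s\big(2^{s+1}+4^{s+1}\big)\E[w(A)]\le\frac{12\dist(i,j)}{\rho}\,\E[w(A)].
\end{equation}
Averaging~\eqref{eq:equal} over $U$ and adding~\eqref{eq:unequal}
proves~\eqref{eq:labelb}, since $12+16/3<18$.

\section{Witness Cost of Particular Graphs}
\label{app:phi}

We prove Corollary~\ref{cor:examples} by estimating $\Phi(G)$. Since
$|B(v,r)|\le N$,
\[
  \Phi(G)\ge\min_{t\ge0}\{Nt+Ne^{-Nt}\}=1+\ln N .
\]
For $t=(\ln N)/N$, each term of the sum in~\eqref{eq:phi} with $r$ at least the
diameter equals $1/N$. Hence $\Phi(G)\le1+\ln N+\operatorname{diam}(G)$. This
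settles graphs of logarithmic diameter.

On the grid, $|B(v,r)|\le(2r+1)^d$. Let $t_0=N^{-d/(d+1)}$. If $t\ge t_0$, then
$Nt\ge N^{1/(d+1)}$. If $t<t_0$, every $r$ with $2r+1\le N^{1/(d+1)}$ contributes at
least $e^{-1}$ to the sum. Thus $\Phi(G)=\Omega(N^{1/(d+1)})$.

For the reverse bound, let $v$ be a corner, so that
$|B(v,r)|\ge\min\{N,(r/d)^d\}$. Taking $t=t_0$ gives, for fixed $d$,
\[
  \Phi(G)\le Nt_0+Ne^{-Nt_0}+1+\int_0^\infty e^{-t_0(r/d)^d}\,dr
  =O\big(N^{1/(d+1)}\big).
\]

\begin{thebibliography}{15}

\bibitem{SunG}
J.~Z. Sun and V.~K. Goyal, ``Distributed quantization networks,''
arXiv:1210.8400, Oct. 2012. Journal version: ``Intersensor collaboration in
distributed quantization networks,'' {\em IEEE Trans. Commun.}, vol.~61, no.~9,
pp.~3931--3942, 2013.

\bibitem{MisraGV}
V.~Misra, V.~K. Goyal, and L.~R. Varshney, ``Distributed scalar quantization for
computing: High-resolution analysis and extensions,'' {\em IEEE Trans. Inform.
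Theory}, vol.~57, pp.~5298--5325, 2011.

\bibitem{KaspiB}
A.~H. Kaspi and T.~Berger, ``Rate--distortion for correlated sources with
partially separated encoders,'' {\em IEEE Trans. Inform. Theory}, vol.~28,
pp.~828--840, 1982.

\bibitem{SefidgaranT}
M.~Sefidgaran and A.~Tchamkerten, ``On cooperation in multi-terminal computation
and rate distortion,'' arXiv:1303.0817, 2013.

\bibitem{BoyleRWW}
B.~D. Boyle, J.~Ren, J.~M. Walsh, and S.~Weber, ``Interactive scalar quantization
for distributed resource allocation,'' arXiv:1505.04202, 2015.

\bibitem{Gallager}
R.~G. Gallager, ``Finding parity in a simple broadcast network,'' {\em IEEE Trans.
Inform. Theory}, vol.~34, 1988.

\bibitem{YingSD}
L.~Ying, R.~Srikant, and G.~E. Dullerud, ``Distributed symmetric function
computation in noisy wireless sensor networks,'' {\em IEEE Trans. Inform. Theory},
vol.~53, 2007.

\bibitem{DhulipalaFO}
A.~K. Dhulipala, C.~Fragouli, and A.~Orlitsky, ``Silence-based communication,''
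{\em IEEE Trans. Inform. Theory}, vol.~56, 2010.

\bibitem{KimLW}
Y.-H. Kim, A.~Lapidoth, and T.~Weissman, ``Error exponents for the Gaussian
channel with active noisy feedback,'' {\em IEEE Trans. Inform. Theory}, vol.~57,
2011.

\bibitem{BarYossefJKS}
Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar, ``An information
statistics approach to data stream and communication complexity,'' {\em J. Comput.
Syst. Sci.}, vol.~68, 2004.

\bibitem{GoosS}
M.~G\"o\"os and J.~Suomela, ``Locally checkable proofs in distributed computing,''
{\em Theory of Computing}, vol.~12, 2016.

\bibitem{ChattopadhyayRR}
A.~Chattopadhyay, J.~Radhakrishnan, and A.~Rudra, ``Topology matters in
communication,'' in {\em Proc. IEEE Symp. Found. Comput. Sci.}, 2014.

\bibitem{Bourgain}
J.~Bourgain, ``On Lipschitz embedding of finite metric spaces in Hilbert space,''
{\em Israel J. Math.}, vol.~52, 1985.

\bibitem{KleinbergT}
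J.~Kleinberg and \'E.~Tardos, ``Approximation algorithms for classification
problems with pairwise relationships: Metric labeling and Markov random fields,''
{\em J. ACM}, vol.~49, 2002.

\bibitem{Verdu}
S.~Verd\'u, ``On channel capacity per unit cost,'' {\em IEEE Trans. Inform.
Theory}, vol.~36, 1990.

\end{thebibliography}

\end{document}
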